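\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,fullpage}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cG}{\mathcal{G}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Ai}{Ai}
\DeclareMathOperator{\He}{He}
\DeclareMathOperator{\vol}{vol}

\newtheorem{thm}{Theorem}
\renewcommand{\thethm}{\Alph{thm}}
\newtheorem*{assA}{Assumption A}
\newtheorem{lem}{Lemma}[section]
\newtheorem{prop}[lem]{Proposition}
\newtheorem{cor}[lem]{Corollary}
\theoremstyle{definition}
\newtheorem{rem}[lem]{Remark}
\allowdisplaybreaks

\begin{document}

\title{\bf How often does Maclaurin's inequality hold?\\ Sharp asymptotics for the volume of G\aa rding cones}
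\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Maclaurin inequalities $S_1\ge\dots\ge S_k>0$ between the symmetric means of $n$ real numbers hold precisely on the G\aa rding cone $\Gamma_k^n$, where the first $k$ elementary symmetric polynomials are positive. We determine, up to a factor $1+o(1)$, the probability that a vector of independent coordinates with a fixed centered log-concave density lies in $\Gamma_k^n$. This includes the solid angle of $\Gamma_k^n$ and the proportion of the $\ell_p^n$-ball that it occupies, $1\le p\le\infty$. There are three regimes, which up to subsequences exhaust all $1\le k\le n$. If $k\to\infty$ and $(n-k)/\log^2n\to\infty$, the formula contains a stretched exponential governed by the first zero of the Airy function. For $k=tn$ it reads
\[
C(t)\,n^{-1/2}\exp\bigl(-I(t)\,n+c(t)\,n^{1/3}\bigr)
\]
with explicit positive $C(t)$, $I(t)$, $c(t)$. For fixed $k$ the Airy function is replaced by a Hermite polynomial, and for $n-k=O(\log^2n)$ by a random entire function built from a Poisson process. For $k/n\to t\in(0,1)$ and fixed $l$ we also prove a central limit theorem for $S_k/S_l$ conditioned on $\Gamma_k^n$, so that Maclaurin's inequality is reversed up to a constant on most of the cone. The proofs rest on a deterministic converse to the barrier bound for the zeros of derivatives of real-rooted polynomials.
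\end{abstract}

\section{Introduction and main results}

\subsection{Introduction}

For $x\in\R^n$ and $1\le j\le n$ let
\[
e_j(x):=\sum_{1\le i_1<\dots<i_j\le n}x_{i_1}\cdots x_{i_j},\qquad
S_j(x):=\Bigl(\tbinom nj^{-1}e_j(x)\Bigr)^{1/j},
\]
where $S_j(x)$ is defined whenever $e_j(x)>0$. If all coordinates are positive, Maclaurin's inequality says that $S_1\ge S_2\ge\dots\ge S_n$. Gluskin and Milman~\cite{GM} observed that the inequality $S_1\ge S_n$ between the two ends of this chain can be reversed, up to a constant, at most points of the sphere. Aldaz~\cite{Ald} identified the constant, and Kabluchko, Prochno and Vysotsky~\cite{KPV} described fluctuations and large deviations on $\ell_p^n$-balls. Our starting point is the work of Fr\"uhwirth, Juhos and Prochno~\cite{FJP}, who carried this program over to Maclaurin's inequality. Among other things they proved a central limit theorem for $S_n/S_l$ with $l$ fixed.

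In all these works the coordinates enter through their absolute values, so the results concern the positive orthant. Maclaurin's inequality holds on a much larger set. It follows from Newton's inequalities, which are true for all real numbers, and therefore the chain $S_1\ge\dots\ge S_k>0$ holds exactly on
\[
\Gamma_k^n:=\{x\in\R^n: e_1(x)>0,\dots,e_k(x)>0\}.
\]
By a theorem of G\aa rding~\cite{Gar} these sets are convex cones. They decrease from a half-space ($k=1$) to the orthant ($k=n$). They are the ellipticity cones of the $k$-Hessian equations~\cite{CNS}, and in optimization they are the derivative relaxations of linear programming~\cite{Ren}. The probabilistic point of view raises two questions about them.
\begin{enumerate}
\item On what proportion of the ball does Maclaurin's inequality hold up to order $k$? In other words, how large is $\Gamma_k^n$?
\item Can the inequality be reversed at a typical point of $\Gamma_k^n$, although $S_k$ vanishes on the boundary of this cone?
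\end{enumerate}

For fixed $k$ the first question is answered by the known convergence of $e_k$ to a Hermite polynomial of a Gaussian variable; see M\'ori and Sz\'ekely~\cite{MS} and Hoskins and Steinerberger~\cite{HSt}. For growing $k$, the typical behavior of $e_k$ at a random point has been studied since Hal\'asz and Sz\'ekely~\cite{HS}; see \cite{BIP,JM}, and Major~\cite{Maj} for variables of both signs. Membership in $\Gamma_k^n$, however, is a rare event which involves the signs of $k$ polynomials at once. We are not aware of an earlier result on its probability for $k$ proportional to $n$, even on the exponential scale.

In this article we answer the first question for all $k$, with relative error tending to zero, and the second one for $k/n\to t\in(0,1)$.

\subsection{Main results---the size and the typical points of $\Gamma_k^n$}

We work under the following hypothesis.

\begin{assA}
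The random variables $X,X_1,X_2,\dots$ are independent and have a common log-concave density $f$ with mean zero. We write $X^{(n)}:=(X_1,\dots,X_n)$ and $P_{n,k}:=\PP[X^{(n)}\in\Gamma_k^n]$.
\end{assA}

For the $p$-Gaussian density, $P_{n,k}$ equals $\vol(\Gamma_k^n\cap\mathbb B_p^n)/\vol(\mathbb B_p^n)$, where $\mathbb B_p^n$ is the unit ball of $\ell_p^n$ (see Section~\ref{sec:lp}). For $p=2$ this is the solid angle of $\Gamma_k^n$.

The constants in our results come from a family of tilted distributions. For $u,\lambda>0$ put
\[
q_u(y):=\begin{cases}\dfrac{y}{u+y},&y>-u,\\[1ex]-\infty,&y\le-u,\end{cases}
\qquad \Lambda(u,\lambda):=\log\E\,\ee^{\lambda q_u(X)},
\]
and let $\nu$ be the probability measure with density $\ee^{\lambda q_u-\Lambda(u,\lambda)}f$. We show in Lemma~\ref{lem:exist} that for each $t\in(0,1)$ exactly one pair $(u,\lambda)=(u(t),\lambda(t))$ satisfies
\begin{equation}\label{eq:saddle}
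\E_\nu\,q=\E_\nu\,q^2=t,\qquad\text{where }q:=q_u .
\end{equation}
With this pair we define the following functions of $t$:
\begin{equation}\label{eq:const}
\begin{gathered}
v:=t(1-t),\qquad b_3:=\E_\nu[q^2(1-q)],\qquad b_4:=\E_\nu[q^2(1-q)^2],\\
I:=\lambda t-\Lambda(u,\lambda),\qquad
\Delta:=1-\frac{\lambda}{2b_3}\Bigl(b_4-\frac{b_3^2}{v}\Bigr).
\end{gathered}
\end{equation}
All of them are positive and continuous. Finally, $-a=-2.3381\ldots$ denotes the largest zero of the Airy function $\Ai$.

\subsubsection{Sharp asymptotics for $P_{n,k}$}

\begin{thm}\label{thm:A}
Let Assumption~A hold, and let $k=k(n)$ satisfy $k\to\infty$ and $(n-k)/\log^2n\to\infty$. Then, with all constants evaluated at $t=k/n$,
\[
P_{n,k}=\frac{1+o(1)}{\lambda\sqrt{2\pi nv\Delta}}\,
\exp\Bigl(-nI+a\lambda\,(nb_3)^{1/3}-\frac{\lambda b_4}{2b_3}\Bigr).
\]
\end{thm}

The term of order $n^{1/3}$ has no counterpart in the classical theorem of Bahadur and Ranga Rao~\cite{BR}. It appears because, at a typical point of the cone, two saddle points of the Cauchy integral for $e_k$ coalesce.

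Two ranges of $k$ remain. To describe the upper one, set
\[
p_+:=\PP[X>0],\qquad h:=\frac{f(0)}{p_+},\qquad
\ell_n:=\log(nh)+\lim_{\eps\downarrow0}\Bigl(\log\eps+\int_\eps^\infty\frac{f(y)}{f(0)\,y}\,\dd y\Bigr).
\]
Let $\eta_1<\eta_2<\dots$ be the points of a Poisson process of unit intensity on $(0,\infty)$. For $\tau\ge0$ define the random entire functions
\[
\Phi(z):=\lim_{m\to\infty}m^z\prod_{i=1}^m\Bigl(1-\frac z{\eta_i}\Bigr),\qquad
\Phi_\tau(z):=\frac1{\sqrt{2\pi}}\int_\R\Phi(z+\ii\sqrt\tau\,y)\,\ee^{-y^2/2}\,\dd y .
\]

\begin{thm}\label{thm:B}
Let Assumption~A hold.
\begin{enumerate}
\item If $k$ is fixed, then $P_{n,k}\to\PP[Z>z_k]$, where $Z$ is standard Gaussian and $z_k$ is the largest zero of the (probabilists') Hermite polynomial $\He_k$.
\item Let $(n-k)/\log^2n\to\tau\in[0,\infty)$. Almost surely $\Phi_\tau$ has only real zeros and a smallest one, $Z_\tau$. The number $\Psi(\tau):=\E\,\ee^{Z_\tau-\eta_1}$ lies in $(0,\infty)$, and
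\[
P_{n,k}=(1+o(1))\,\Psi(\tau)\,p_+^n\exp\Bigl(\frac{n-k}{\ell_n}\Bigr).
\]
\end{enumerate}
\end{thm}

Part~1 follows at once from the known results mentioned above and is included for completeness. The function $\Psi$ does not depend on $f$, and $\Psi(0)=1$. Every sequence $1\le k(n)\le n$ has a subsequence to which Theorem~\ref{thm:A} or Theorem~\ref{thm:B} applies. The leading behavior is as follows; note that $p_+^n$ is the probability of the orthant.

\begin{cor}\label{cor}
Let Assumption~A hold.
\begin{enumerate}
\item If $k\to\infty$ and $k=o(n)$, then $\log P_{n,k}\sim-2k$.
\item If $k/n\to t\in(0,1)$, then $\log P_{n,k}\sim-nI(t)$, and $0<I(t)<\log(1/p_+)$.
\item If $j:=n-k$ satisfies $j=o(n)$ and $j/\log n\to\infty$, then $\log(P_{n,k}/p_+^n)\sim j/\log(n/j)$.
\item We have $P_{n,k}\sim p_+^n$ if and only if $n-k=o(\log n)$.
\end{enumerate}
\end{cor}

\subsubsection{A central limit theorem for the Maclaurin ratio on $\Gamma_k^n$}

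For $k/n\to t\in(0,1)$ the orthant is thus an exponentially small part of $\Gamma_k^n$, and the results of \cite{FJP} say nothing about a typical point of the cone. The next theorem is the counterpart of \cite[Theorem~A]{FJP} for such a point. With $\mu:=\int y\,\nu(\dd y)\ge ut>0$ define
\begin{align*}
m(t)&:=\log\frac{ut}{\mu}+\frac{1-t}{t}\log(1-t)+\frac1t\int\log\Bigl(1+\frac yu\Bigr)\,\nu(\dd y),\\
s^2(t)&:=\Var_\nu\varphi-\frac{\Cov_\nu(\varphi,q)^2}{v}
+\frac{\lambda}{2b_3\Delta}\Cov_\nu\Bigl(\varphi,\ q(1-q)-\frac{b_3}{v}q\Bigr)^2,
\end{align*}
where $\varphi(y):=t^{-1}\log(1+y/u)-y/\mu$. Since $\varphi$ is not an affine function of $q$, we have $s^2(t)>0$.

\begin{thm}\label{thm:C}
Let Assumption~A hold, let $l\in\N$ be fixed, and let $k/n\to t\in(0,1)$. Conditionally on $X^{(n)}\in\Gamma_k^n$,
\[
\sqrt n\,\Bigl(\ee^{-m(k/n)}\,\frac{S_k(X^{(n)})}{S_l(X^{(n)})}-1\Bigr)\xrightarrow[n\to\infty]{\mathrm d}\mathcal N(0,s^2(t)).
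\]
\end{thm}

In particular, the reverse inequality $S_k\ge cS_l$ holds on a proportion of $\Gamma_k^n\cap\mathbb B_p^n$ that tends to $1$ if $c<\ee^{m(t)}$, and to $0$ if $c>\ee^{m(t)}$.

\subsubsection{A converse to the barrier bound}

Behind these results is a description of $\Gamma_k^n$ by a single additive constraint. For $x\in\R^n$ put
\[
Q_u(x):=\sum_{i=1}^nq_u(x_i),\qquad B(x):=\sup_{u>0}Q_u(x).
\]

\begin{thm}\label{thm:D}
There is an absolute constant $C_0$ such that, for all $1\le k<n$,
\[
\{x\in\R^n:B(x)>k-1\}\ \subset\ \Gamma_k^n\ \subset\
\Bigl\{x\in\R^n:B(x)>k-C_0\sqrt{k(n-k)/n}\Bigr\}.
\]
\end{thm}

The first inclusion is known. It restates the bound on the largest zero of a repeated derivative that is obtained by the barrier method of Batson, Spielman and Srivastava~\cite{BSS}; see Marcus, Spielman and Srivastava~\cite{MSS} and Ravichandran~\cite{Rav}. Our contribution is the second inclusion, which says that this bound is nearly tight for every real-rooted polynomial.

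\begin{rem}
For Theorem~\ref{thm:A} we need to locate the first sign change of $(e_j(x))_j$ much more precisely, and this is done in Proposition~\ref{prop:airy}. The saddle point method for $e_k$ goes back to~\cite{HS}, and Airy zeros at the edge of repeated derivatives appear in the work of Gorin and Kleptsyn~\cite{GK}. We need one further term of the expansion, with an error bound that is uniform in $x$. Optimizing Chernoff bounds over a scale parameter, as we do over $u$, is an idea familiar from Shao's self-normalized large deviations~\cite{Shao}.
\end{rem}

\subsection*{Organization of the paper}

Section~\ref{sec:prelim} fixes notation and collects known facts. Section~\ref{sec:proofs} begins with the deterministic results, then studies the measures $\nu$, and ends with the proofs of Theorems~\ref{thm:A}, \ref{thm:B}, \ref{thm:C} and of the corollary.

\section{Notation and preliminaries}\label{sec:prelim}

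\subsection{Notation}

The letters $c,C$ denote positive constants whose values may change from line to line. In Sections~\ref{sec:D} and~\ref{sec:airy} they are absolute, as are the constants implied by $O(\cdot)$. Afterwards they may depend on $f$. We write $\alpha\asymp\beta$ if $c\le\alpha/\beta\le C$, and $\alpha\sim\beta$ if $\alpha/\beta\to1$. The symbol $\E[Y;D]$ means $\E[Y\mathbf 1_D]$. If $p$ is a polynomial and $\lambda>0$, the function $p(q_u)\ee^{\lambda q_u}$ is understood to vanish on $(-\infty,-u]$. It is then smooth on $\R$ with bounded derivatives.

\subsection{Basics from probability}

Rescaling $X$ changes neither $P_{n,k}$ nor any constant in our theorems, so we assume $\Var X=1$. A centered log-concave density is bounded, has exponentially decaying tails, and is positive and Lipschitz near $0$. In particular, the limit defining $\ell_n$ exists.

We use Pr\'ekopa's theorem~\cite{Pre}: if a function on $\R^2$ is log-concave, then so is its integral over one variable. We also use Hoeffding's identity. For a real random variable $Y$ and smooth $\phi_1,\phi_2$ it reads
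\begin{equation}\label{eq:hoeff}
\Cov(\phi_1(Y),\phi_2(Y))=\iint\mathcal K(y,y')\,\phi_1'(y)\,\phi_2'(y')\,\dd y\,\dd y',
\end{equation}
provided the integral converges absolutely, where $\mathcal K(y,y'):=\Cov(\mathbf 1_{Y>y},\mathbf 1_{Y>y'})\ge0$.

\subsection{Measures on finite-dimensional $\ell_p$ spaces}\label{sec:lp}

Let $1\le p<\infty$ and let $f(y)$ be proportional to $\ee^{-|y|^p/p}$. Then $X^{(n)}/\|X^{(n)}\|_p$ is distributed according to the cone measure on the $\ell_p^n$-sphere, which is also the law of the direction of a uniform point in $\mathbb B_p^n$ (Schechtman and Zinn~\cite{SZ}). The set $\Gamma_k^n$ and the ratio $S_k/S_l$ are invariant under dilations. Hence Theorems~\ref{thm:A}--\ref{thm:C} apply to the cone measure and to the uniform distribution on $\mathbb B_p^n$. For $p=\infty$ one takes $f$ uniform on $[-1,1]$.

\subsection{Basics on G\aa rding cones}

Since $\Gamma_k^n$ is an open convex cone containing the open orthant~\cite{Gar}, increasing a coordinate of a point of $\Gamma_k^n$ gives a point of $\Gamma_k^n$. Put $P_x(z):=\prod_i(z+x_i)$. The polynomial $P_x^{(n-k)}$ is real-rooted, and its coefficients are positive multiples of $1,e_1(x),\dots,e_k(x)$. Therefore
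\begin{equation}\label{eq:roots}
x\in\Gamma_k^n\iff\text{all zeros of }P_x^{(n-k)}\text{ are negative.}
\end{equation}
The following is the barrier bound \cite{BSS,MSS,Rav}. We recall its short proof.

\begin{lem}\label{lem:barrier}
Let $P$ be a real-rooted polynomial of degree $n$, let $z$ be larger than all its zeros, and put $w:=P(z)/P'(z)$. Then, for $0\le j<n$, all zeros of $P^{(j)}$ are at most $z-(j+1)w$.
\end{lem}

\begin{proof}
Let $\rho_1\ge\dots\ge\rho_n$ be the zeros of $P$. On $(\rho_1,\infty)$ the function $H_P(y):=P(y)/P'(y)=1/\sum_i(y-\rho_i)^{-1}$ is positive and concave. It satisfies $H_P(y)\le y-\rho_1$, strictly if $n\ge2$. Suppose that $n\ge2$ and $H_P(z)\ge w$. Then $y:=z-w>\rho_1$, and $H_P'=1-H_P/H_{P'}$ gives
\[
w\le H_P(z)\le H_P(y)+wH_P'(y)=w+H_P(y)\Bigl(1-\frac w{H_{P'}(y)}\Bigr).
\]
Hence $H_{P'}(z-w)\ge w$. By induction, $z-jw$ is larger than all zeros of $P^{(j)}$ and $H_{P^{(j)}}(z-jw)\ge w$. The claim follows.
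\end{proof}

\section{Proofs}\label{sec:proofs}

\subsection{Proof of Theorem~\ref{thm:D}}\label{sec:D}

Fix $x\in\R^n$. As a function of $r=1/u\ge0$, the sum $Q_u(x)$ is concave, and at $r=0$ it has value $0$ and slope $\sum_ix_i$. Call $x$ \emph{mixed} if $\min_ix_i<0<\sum_ix_i$. For $x\neq0$ this holds exactly when $u\mapsto Q_u(x)$ has a critical point $u^*$. That point is then the unique maximizer.

Let $u>0$ with $u>-\min_ix_i$. Write $q_i:=q_u(x_i)<1$ and
\[
Q:=\sum_iq_i,\quad G:=\sum_iq_i(1-q_i),\quad T:=\sum_iq_i^2(1-q_i),\quad F:=\sum_iq_i^2(1-q_i)^2 .
\]
Since $q_i/(1-q_i)=x_i/u$, we have
\begin{equation}\label{eq:gen}
\ee^{\psi(s)}:=\prod_i(1-q_i+q_i\ee^s)=\sum_j\pi_j\ee^{js},\qquad
\pi_j=\frac{e_j(x)}{u^j\prod_i(1+x_i/u)},
\end{equation}
with $e_0=1$ and $e_j=0$ for $j>n$. With $z:=\ee^s-1$,
\begin{equation}\label{eq:move}
q_{u\ee^{-s}}(x_i)=\frac{q_i\ee^s}{1+q_iz},\qquad 1-q_{u\ee^{-s}}(x_i)=\frac{1-q_i}{1+q_iz}.
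\end{equation}
Thus $\psi'(s)$ and $\psi''(s)$ are the values of $Q$ and $G$ at the parameter $u\ee^{-s}$.

Let $A\ge\max(1,|q_1|,\dots,|q_n|)$, so that $0\le F\le2AT$. In $\psi''(s)=\ee^s\sum_iq_i(1-q_i)(1+q_iz)^{-2}$ we insert $(1+y)^{-2}=1-2y+3y^2+O(|y|^3)$ and use $\sum_iq_i^3(1-q_i)=T-F$. This gives
\begin{equation}\label{eq:taylor}
\psi''(s)=G\ee^s-2Ts-3Fs^2+O(A^2T|s|^3)\qquad(s\in\mathbb C,\ |s|\le1/(4A)).
\end{equation}
For real $q$ we have $|1-q+q\ee^{\ii\theta}|^2=1-2q(1-q)(1-\cos\theta)$. Together with \eqref{eq:move} and $1+y\le\ee^y$ this yields
\begin{equation}\label{eq:circle}
\bigl|\ee^{\psi(s+\ii\theta)}\bigr|\le\exp\bigl(\psi(s)-\psi''(s)(1-\cos\theta)\bigr)\qquad(s\le0,\ \theta\in\R).
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:D}]
Suppose $Q_u(x)>k-1$. Since $P_x(u)/P_x'(u)=u/(n-Q_u(x))$, Lemma~\ref{lem:barrier} shows that the zeros of $P_x^{(n-k)}$ are negative. By \eqref{eq:roots}, this proves the first inclusion.

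Now let $x\in\Gamma_k^n$. If $x$ has no negative coordinate, then $B(x)$ is the number of its positive coordinates, and so $B(x)\ge k$. We may therefore assume that $x$ is mixed. Take $u=u^*$, so that $Q=B:=B(x)$, $G=0$ and $T>0$. Put
\[
\beta:=\max(1,T^{1/3}),\qquad\vartheta:=T/\beta^3=\min(1,T),\qquad\zeta_j:=(j-B)/\beta .
\]
If $q_i<0$, then $|q_i|^3\le T$, so $A=\beta$ is admissible. We claim that
\begin{equation}\label{eq:claim}
\pi_j<0\quad\text{for some $j$ with }\zeta_j\le C .
\end{equation}
The idea is that the signed measure $(\pi_j)$ has variance zero but a nonzero third central moment.

\emph{Step 1.} By \eqref{eq:taylor}, for complex $|\sigma|\le1/4$,
\[
M(\sigma):=\sum_j\pi_j\ee^{-\sigma\zeta_j}=\exp\bigl(\psi(-\sigma/\beta)+B\sigma/\beta\bigr)=1+\vartheta\sigma^3/3+O(\vartheta|\sigma|^4).
\]
Let $\alpha>0$ be a small absolute constant and fix $\sigma:=\alpha^2$. Cauchy's estimates give
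\begin{equation}\label{eq:neg}
\sum_j\pi_j\ee^{-\sigma\zeta_j}(\zeta_j+\alpha\zeta_j^2)^2
=(M''-2\alpha M'''+\alpha^2M'''')(\sigma)=\vartheta\bigl(-4\alpha+O(\alpha^2)\bigr)\le-\alpha\vartheta .
\end{equation}

\emph{Step 2.} We show that
\begin{equation}\label{eq:tail}
|\pi_j|\le C\vartheta\beta^{-1}\ee^{\sigma\zeta_j/2}\qquad\text{whenever }\zeta_j\ge C .
\end{equation}
If $T\ge1$, take $s=-\sigma/(2\beta)$. Then $\psi''(s)\ge T|s|=\sigma\beta^2/2$ by \eqref{eq:taylor}. Cauchy's formula and \eqref{eq:circle} give $|\pi_j|\le C\beta^{-1}M(\sigma/2)\ee^{\sigma\zeta_j/2}$, as required.

If $T<1$, let $J:=\{i:q_i>1/2\}$. Then $\sum_{i\in J}(1-q_i)\le4T$ and $\sum_{i\notin J}q_i^2\le2T$. As $G=0$, it follows that $\sum_{i\notin J}q_i=O(T)$, and hence $|J|=B+O(1)$. For $|w|=1$ write
\[
\prod_i(1-q_i+q_iw)=w^{|J|}\prod_i(1+y_i),\qquad
y_i:=\begin{cases}(1-q_i)(w^{-1}-1),&i\in J,\\ q_i(w-1),&i\notin J.\end{cases}
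\]
Here $|y_i|\le2$ and $|\sum_iy_i|+\sum_i|y_i|^2=O(T)$. Since $1+y_i=\ee^{y_i}(1+O(|y_i|^2))$, we get $\prod_i(1+y_i)=1+O(T)$. Thus $\pi_j=O(T)$ for $j\ne|J|$, which proves \eqref{eq:tail}.

\emph{Step 3.} The points $\zeta_j$ have spacing $1/\beta\le1$. By \eqref{eq:tail}, for a sufficiently large $C$ the terms with $\zeta_j>C$ contribute less than $\alpha\vartheta$ in absolute value to the sum in \eqref{eq:neg}. This proves \eqref{eq:claim}, and so $k\le B+C\beta$.

It remains to bound $T$. From $G=0$ we get $\sum_iq_i^2=B$ and $\sum_i(1-q_i)^2=n-B$. Therefore
\[
T=B-\sum_iq_i^3\le B+B^{3/2},\qquad T=\sum_i(1-q_i)^3-(n-B)\le(n-B)^{3/2}.
\]
If $B<k$, this gives $k-B\le C\sqrt k$ and $k-B\le C(\sqrt{n-k}+\sqrt{k-B})$. Hence $k-B\le C\sqrt{\min(k,n-k)}$, and the second inclusion follows.
\end{proof}

\subsection{The first sign change}\label{sec:airy}

\begin{prop}\label{prop:airy}
There are absolute constants $c_1,C_1>0$ with the following property. Let $x,u,Q,G,T,F,A$ be as in Section~\ref{sec:D}, and assume that $A\le c_1T^{1/3}$ and $\varrho:=A|G|/T\le c_1$. Put
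\[
\kappa:=Q+\frac{G^2}{4T}+aT^{1/3}-\frac F{2T},\qquad
\mathcal E:=C_1\Bigl(\frac{A^2}{T^{1/3}}+\varrho\,\frac{G^2}T+\varrho\,T^{1/3}\Bigr).
\]
Let $1\le k\le n$. Then $x\in\Gamma_k^n$ if $k\le\kappa-\mathcal E$, and $x\notin\Gamma_k^n$ if $k\ge\kappa+\mathcal E$. Moreover, if $Q+G^2/T\le k\le\kappa-\mathcal E$, then
\begin{equation}\label{eq:ek}
\log e_k(x)=k\log u+\sum_i\log\Bigl(1+\frac{x_i}u\Bigr)+O\Bigl(\log T+\frac{(k-Q)|G|}T\Bigr).
\end{equation}
\end{prop}

\begin{proof}
\emph{Step 1: the case $G=0$.} Here $u=u^*$ and $Q=B(x)$. Put $\beta:=T^{1/3}$, $\eps:=A/\beta$ and $\phi:=F/\beta^4\le2\eps$. Let $j$ be an integer with $\zeta:=(j-Q)/\beta\in[0,3]$. With $\sigma=-1+\ii y$, Cauchy's formula reads
\[
\beta\pi_j=\frac1{2\pi}\int_{-\pi\beta}^{\pi\beta}\exp\bigl(\psi(\sigma/\beta)-Q\sigma/\beta-\zeta\sigma\bigr)\,\dd y .
\]
By \eqref{eq:taylor} we have $\psi''(-1/\beta)\ge\beta^2$, so by \eqref{eq:circle} the integrand is at most $C\ee^{-cy^2}$ in modulus. For $|y|\le\eps^{-1/4}$, \eqref{eq:taylor} shows that it equals
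\[
\ee^{-\zeta\sigma-\sigma^3/3}\bigl(1-\phi\sigma^4/4+O(\eps^2|\sigma|^8)\bigr).
\]
Recall that $\Ai(z)=\frac1{2\pi}\int_\R\ee^{z\sigma-\sigma^3/3}\,\dd y$ and $\Ai''''(z)=2\Ai'(z)+z^2\Ai(z)$. We obtain
\[
\beta\pi_j=\Ai(-\zeta)-\frac\phi4\Ai''''(-\zeta)+O(\eps^2)
=\Bigl(1-\frac{\phi\zeta^2}4\Bigr)\Ai\Bigl(-a+\frac{\kappa-j}\beta\Bigr)+O(\eps^2),
\]
because $-\zeta-\phi/2=-a+(\kappa-j)/\beta$. The zero $-a$ is simple and the next one is below $-4$. So $\Ai(-a+y)/y$ is bounded below by a positive constant on $[-1,a]$. Consequently, if $|\kappa-j|\ge C\eps^2\beta=CA^2/T^{1/3}$, then $\pi_j$ has the sign of $\kappa-j$, and
\begin{equation}\label{eq:size}
1/T\le\eps^2/\beta\le|\pi_j|\le1 .
\end{equation}
For $j\le Q$ we have $e_j(x)>0$ by the first inclusion of Theorem~\ref{thm:D}. Hence $x\in\Gamma_k^n$ if $k\le\kappa-C\eps^2\beta$. The least integer $j\ge\kappa+C\eps^2\beta$ has $\zeta\in[0,3]$ when $c_1$ is small, and so $e_j(x)<0$. Hence $x\notin\Gamma_k^n$ if $k\ge\kappa+C\eps^2\beta$.

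\emph{Step 2: the general case.} By \eqref{eq:taylor}, $\psi''(s)=G(1+O(\varrho))-2Ts(1+O(\varrho))$ for $s$ between $0$ and $G/T$. So $\psi''$ vanishes at a point $s^*=\frac G{2T}(1+O(\varrho))$. Thus $x$ is mixed, $u^*=u\ee^{-s^*}$, and
\[
B(x)=\psi'(s^*)=Q+\frac{G^2}{4T}(1+O(\varrho)).
\]
By \eqref{eq:move}, passing from $u$ to $u^*$ multiplies each $q_i$ and each $1-q_i$ by $1+O(\varrho)$. The same is then true of $T$ and $F$, which are sums of nonnegative terms. Since $F/T\le2A\le T^{1/3}$, the assertions on $\Gamma_k^n$ follow from Step~1 applied at $u^*$, with $2A$ in place of $A$.

Under the last hypothesis we have $B(x)\le k$, so \eqref{eq:size} applies at $u^*$ with $j=k$. By \eqref{eq:gen},
\[
\log e_k(x)=k\log u+\sum_i\log(1+x_i/u)+\psi(s^*)-ks^*+O(\log T).
\]
Between $0$ and $s^*$ we have $Q\le\psi'\le k$, and \eqref{eq:ek} follows.
\end{proof}

\subsection{The tilted measures}

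Throughout, $g:=q(1-q)$. For $t\in(0,1)$ and $u>0$ set
\[
J_t(u):=\sup_{\lambda>0}\bigl(\lambda t-\Lambda(u,\lambda)\bigr),
\]
so that $\PP[Q_u(X^{(n)})\ge nt]\le\ee^{-nJ_t(u)}$ by Chernoff's bound.

Suppose that $(u,\lambda)$ solves \eqref{eq:saddle}. Then $\E_\nu g=0$, $\Var_\nu q=v$, $\Cov_\nu(g,q)=b_3$ and $\Var_\nu g=b_4$. Consider
\[
L(\sigma,\tau):=\Lambda\bigl(u\ee^{-\lambda\sigma},\lambda(1+\tau)\bigr).
\]
Since $\partial_\sigma q=\lambda g$, its derivatives at the origin are
\begin{equation}\label{eq:hess}
L_\sigma=0,\quad L_\tau=\lambda t,\quad L_{\sigma\sigma}=\lambda^4b_4-2\lambda^3b_3,\quad L_{\sigma\tau}=\lambda^3b_3,\quad L_{\tau\tau}=\lambda^2v .
\end{equation}
For given $\sigma$, the quadratic part of $L$ is smallest at $\tau=-\gamma\sigma$, where $\gamma:=\lambda b_3/v$. Its value there is $-\lambda^3b_3\Delta\sigma^2$.

\begin{lem}\label{lem:exist}
Let $t\in(0,1)$. The function $J_t$ is convex and $J_t(0+)=\log(1/p_+)$. The system \eqref{eq:saddle} has a unique solution, which depends smoothly on $t$. Moreover $0<\Delta\le1$, $I'=\lambda$, and $0<I=\min J_t<\log(1/p_+)$.
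\end{lem}

\begin{proof}
\emph{Convexity.} Substitute $\lambda=\theta u$. The function $uq_u(y)=u-u^2/(u+y)$ is jointly concave in $(u,y)$. By Pr\'ekopa's theorem, $\theta ut-\Lambda(u,\theta u)$ is convex in $u$ for each $\theta>0$. So $J_t$ is convex and lower semicontinuous.

\emph{Existence.} As $q_u(y)\le y/u$, we have $J_t(u)\to\infty$ for $u\to\infty$. Letting $\lambda\to0$ gives $J_t(u)\ge-\log\PP[X>-u]$. For small $u$ we have $\E[q_u(X)\mid X>-u/2]\ge t$, and then Jensen's inequality gives $J_t(u)\le-\log\PP[X>-u/2]<\log(1/p_+)$. Hence $J_t(0+)=\log(1/p_+)$, and $J_t$ attains a smaller minimum at some $u>0$.

At this $u$, finiteness of $J_t(u)$ forces $\PP[q_u(X)>t]>0$, so $\lambda t-\Lambda(u,\lambda)\to-\infty$ as $\lambda\to\infty$. The slope of this function at $\lambda=0+$ is $t-\E[q_u(X)\mid X>-u]$, which is positive. Indeed, the conditional expectation is $-\infty$ if $-u$ is interior to the support of $f$, and it is at most $\E X/u=0$ otherwise. So the supremum over $\lambda$ is attained at a unique point, where $\E_\nu q=t$. By the implicit function theorem $J_t$ is smooth near $u$, and $J_t'(u)=0$ means $\E_\nu g=0$. This is \eqref{eq:saddle}.

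\emph{Positivity of $\Delta$.} Let $(u,\lambda)$ be any solution. Then
\[
0\le b_4-b_3^2/v=\min_{\alpha\in\R}\Var_\nu(g-\alpha q)\le\Var_\nu(q^2),
\]
so it suffices to show $\Var_\nu(q^2)<2b_3/\lambda$. This is a strict Brascamp--Lieb inequality, which we derive from \eqref{eq:hoeff} as in \cite{MO}. Let $Y$ have law $\nu$, let $f_\nu$ be its density, and put $W:=-\lambda q$. The function $-f_\nu'/f_\nu-W'$ is nondecreasing on the support of $\nu$. Hence, for $y$ in the interior of the support,
\[
\int\mathcal K(y,y')W''(y')\,\dd y'=\Cov(\mathbf 1_{Y>y},W'(Y))\le\Cov\Bigl(\mathbf 1_{Y>y},-\frac{f_\nu'}{f_\nu}(Y)\Bigr)\le f_\nu(y).
\]
The last step is a direct integration, in which the terms from the ends of the support are nonpositive. Now $W''(y)=2\lambda u/(u+y)^3$ and $(q^2)'(y)=yW''(y)/\lambda$. Since $yy'<(y^2+y'^2)/2$ for $y\ne y'$, \eqref{eq:hoeff} gives
\[
\Var_\nu(q^2)<\lambda^{-2}\,\E[Y^2W''(Y)]=2b_3/\lambda .
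\]

\emph{Conclusion.} By \eqref{eq:hess}, at any solution the function $\sigma\mapsto J_t(u\ee^{-\lambda\sigma})$ has first derivative $0$ and second derivative $2\lambda^3b_3\Delta>0$. So $u$ is the unique minimizer of the convex function $J_t$, and the solution is unique. The Hessian \eqref{eq:hess} is nonsingular, which gives smoothness in $t$ and then $I'=\lambda$. Finally $I>0$, because $I$ is the relative entropy of $\nu$ with respect to the law of $X$.
\end{proof}

\begin{lem}\label{lem:ends}
As $t\to0$, we have $u^2t\to1$, $\lambda\to2$, $b_3\sim b_4\sim t$, $\Delta\to1$ and $I\sim2t$. As $t\to1$, we have
\[
\lambda\sim\frac1{\log\frac1{1-t}},\quad hu\sim\lambda(1-t),\quad b_3\sim\frac{1-t}\lambda,\quad b_4\sim\frac{2(1-t)}{\lambda^2},\quad\Delta\to\frac12,
\]
and $\log(1/p_+)-I\sim\lambda(1-t)$.
\end{lem}

\begin{proof}
The relative entropies $I(t)$ are bounded. Hence the measures $\nu$ are uniformly absolutely continuous with respect to the law of $X$, and in particular tight.

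Let $t\to0$. Then $\E_\nu q^2\to0$, which forces $u\to\infty$. If $\phi$ has a bounded third derivative, then
\begin{equation}\label{eq:small}
\E\,\phi(X/u)=\phi(0)+\frac{\phi''(0)}{2u^2}+O(u^{-3}).
\end{equation}
This applies to $\phi=p(q_1)\ee^{\lambda'q_1}$ for any polynomial $p$, uniformly for $\lambda'$ in compact subsets of $(0,\infty)$. In particular $\E[g(X)\ee^{\lambda'q(X)}]=(\lambda'-2)u^{-2}+O(u^{-3})$. The left side increases in $\lambda'$ because $gq\ge0$, and it vanishes at $\lambda'=\lambda$. So $\lambda\to2$. Now \eqref{eq:small} shows that $t=\E_\nu q^2$, $b_3$ and $b_4$ are all asymptotic to $u^{-2}$, and that $\Lambda(u,\lambda)=o(t)$. The first group of claims follows.

Let $t\to1$. Then $\E_\nu(1-q)\to0$, so $u\to0$ by tightness. Put $\theta:=\lambda u$ and $Y:=u/(1-q)$. Under $\nu$, the variable $Y$ has density proportional to $\ee^{-\theta/y}f(y-u)$ on $(0,\infty)$, and \eqref{eq:saddle} reads
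\[
u\,\E_\nu Y^{-1}=u^2\,\E_\nu Y^{-2}=1-t .
\]
By tightness $\E_\nu Y^{-1}\ge c$, so $\E_\nu Y^{-2}\to\infty$. This moment decreases in $\theta$ and stays bounded for fixed $\theta>0$. Therefore $\theta\to0$. As $\theta,u\to0$,
\begin{equation}\label{eq:large}
\int_0^\infty y^{-j}\ee^{-\theta/y}f(y-u)\,\dd y\sim
\begin{cases}p_+,&j=0,\\ f(0)\log(1/\theta),&j=1,\\ f(0)\,(j-2)!\,\theta^{1-j},&j\ge2.\end{cases}
\end{equation}
Thus $hu\log(1/\theta)\sim hu/\lambda\sim1-t$. It follows that $\lambda\sim1/\log(1/\theta)$ and $h\theta\sim\lambda^2(1-t)$, which gives the claims on $\lambda$ and $u$. Also $\E_\nu(1-q)^j\sim(j-2)!\,(1-t)\lambda^{2-j}$ for $j\ge2$, which gives those on $b_3,b_4,\Delta$. The case $j=0$ of \eqref{eq:large} shows that $I\to\log(1/p_+)$, and integrating $I'=\lambda$ finishes the proof.
\end{proof}

We now rescale so that all $t\in(0,1)$ can be treated together. Put $\omega:=\lambda^2v$ and
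\[
\xi_1:=\lambda(q-t),\quad\xi_2:=\lambda^2g,\quad\xi_3:=\lambda^3q^2(1-q),\quad\xi_4:=\lambda^4g^2 .
\]

\begin{lem}\label{lem:unif}
The following hold uniformly in $t\in(0,1)$.
\begin{enumerate}
\item[(a)] $\lambda\le C$, $\lambda^3b_3\asymp\lambda^4b_4\asymp\omega$, and $\Delta\ge c$.
\item[(b)] $\E_\nu[\xi_j^2\ee^{\lambda|q|/2}]\le C\omega$ for $1\le j\le4$.
\item[(c)] For each $\alpha>0$ we have $\E_\nu[(\xi_1-\xi_1')^2;|\xi_1-\xi_1'|\le\alpha]\ge c_\alpha\omega$ with $c_\alpha>0$, where $\xi_1'$ is an independent copy of $\xi_1$.
\item[(d)] The third derivatives of $L$ are $O(\omega)$ for $|\sigma|,|\tau|\le1/2$.
\item[(e)] $\PP[\,|X+u|\le u\min(\lambda,1/2)\,]\le C\omega$.
\end{enumerate}
\end{lem}

\begin{proof}
Part (a) follows from Lemmas~\ref{lem:exist} and~\ref{lem:ends}. For $t$ in a compact subset of $(0,1)$ the other parts hold by continuity, so only the two ends need attention.

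Let $t\to0$, so that $\omega\asymp t\asymp u^{-2}$. Part (b) follows from \eqref{eq:small} and $|q|\le2-q$. Also $\E_\nu\xi_1^4=o(\omega)$ by \eqref{eq:small}, whereas $\E_\nu\xi_1^2=\omega$. This gives (c). Every partial derivative of $\ee^L$ is an expectation of the form \eqref{eq:small} with $\phi(0)=0$, which gives (d). Part (e) is Chebyshev's inequality.

Let $t\to1$, so that $\omega\asymp\theta=\lambda u$. Part (e) holds because $f$ is bounded. Put $\chi:=\lambda(1-q)$. By \eqref{eq:large}, under the original law,
\begin{equation}\label{eq:chi}
\E\bigl[(\lambda\chi+\chi^2)\ee^{-\chi/4}\bigr]\le C\omega .
\end{equation}
We have $\xi_1=\lambda(1-t)-\chi$ and $|\xi_j|\le C\chi(1+\chi)^3$ for $j\ge2$, so (b) follows. Under $\nu$, the density of $\chi$ at $s$ is asymptotic to $h\theta s^{-2}\ee^{-s}$, locally uniformly on $(0,\infty)$, and $\chi\to0$ in probability. Restricting to $\chi\in[\alpha/2,\alpha]$ and $\chi'\le\alpha/4$ gives (c).

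For (d), write $L=\lambda(1+\tau)+\log\E\,\ee^{-(1+\tau)\chi}$, where $\chi$ is now formed at the parameter $u\ee^{-\lambda\sigma}$. Then $\partial_\sigma\chi=\chi^2-\lambda\chi$, and \eqref{eq:chi} remains valid. Hence all partial derivatives of $\E\,\ee^{-(1+\tau)\chi}$ of orders $1$ to $3$ are $O(\omega)$, except for the first derivative in $\tau$, which is $O(\omega/\lambda)=O(\sqrt\omega)$. The expectation itself tends to $p_+$, and (d) follows.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:A}}\label{sec:A}

Let $t=k/n$, write $\Gamma:=\Gamma_k^n$, and put
\[
N:=n\lambda^2v,\qquad N_3:=n\lambda^3b_3,\qquad N_4:=n\lambda^4b_4,\qquad D:=aN_3^{1/3}-\frac{N_4}{2N_3}.
\]
By Lemma~\ref{lem:ends}, $N\asymp k$ for $t\le1/2$, and $N\asymp(n-k)/\log^2\frac n{n-k}$ for $t\ge1/2$. So our hypotheses give $N\to\infty$. Also $N_3\asymp N_4\asymp N$ and $\gamma=N_3/N\asymp1$. We have to show that
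\begin{equation}\label{eq:goal}
P_{n,k}\sim\frac{\ee^{-nI+D}}{\sqrt{2\pi N\Delta}} .
\end{equation}
Terms of size $o(\ee^{-nI})$ are therefore negligible. Passing to subsequences, we may assume that $\Delta$ converges to some $\Delta_\infty\in(0,1]$.

\medskip
\emph{Step 1: localizing the barrier.} Put $\delta:=N^{-1/5}$ and $k':=k-C_0\sqrt{nv}$, and define
\[
\cL:=\{x\in\R^n:Q_{u'}(x)\ge k'\text{ for some $u'$ with }|u'-u|\le2\lambda\delta u\}.
\]
We show that $\PP[X^{(n)}\in\Gamma\setminus\cL]$ is negligible.

Let $k'':=k'-\sqrt{nv}$ and $J:=J_{k''/n}$. Note that $\lambda(k-k'')=O(\sqrt N)$ and $J(u)\le I$. Write $u(1\pm\lambda\delta)=u\ee^{-\lambda\sigma}$, so that $|\sigma|\sim\delta$. Using the parameter $\lambda(1-\gamma\sigma)$ in the definition of $J$, we obtain from \eqref{eq:hess} and Lemma~\ref{lem:unif}(d) that
\[
nJ\bigl(u(1\pm\lambda\delta)\bigr)\ge nI+N_3\Delta\sigma^2-CN\delta^3-C\sqrt N\ge nI+cN\delta^2 .
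\]
By convexity of $J$,
\begin{equation}\label{eq:convex}
nJ(u'')\ge nI+cN\delta\,\frac{|u''-u|}{\lambda u}\qquad\text{if }|u''-u|\ge\lambda\delta u .
\end{equation}
Letting $u''\to0$ gives $p_+^n\le\exp(-nI-cN\delta/\lambda)$.

Let $x\in\Gamma\setminus\cL$. By Theorem~\ref{thm:D}, $Q_{u'}(x)\ge k'>0$ for some $u'$, and necessarily $|u'-u|>2\lambda\delta u$. For $s\ge0$ we have
\begin{equation}\label{eq:stab}
Q_{u'(1+s)}(x)\ge\frac{k'}{1+s},\qquad n-Q_{u'(1+s)}(x)\le(1+s)(n-k').
\end{equation}
The first inequality is concavity in $1/u$, and the second follows from $n-Q_u=\sum_iu/(u+x_i)$. Since $\min(k',n-k')\le4nv$, we get $Q_{u'(1+s)}(x)\ge k''$ for $0\le s\le\lambda/(4\sqrt N)$.

Suppose first that $u'\ge u/N$. Then $Q_{u''}(x)\ge k''$ for all $u''$ in an interval of length $\lambda uN^{-3/2}/4$ on which \eqref{eq:convex} holds. By Markov's inequality and Fubini's theorem, this has probability at most
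\[
\frac{4N^{3/2}}{\lambda u}\int_{u''>0,\ |u''-u|\ge\lambda\delta u}\ee^{-nJ(u'')}\,\dd u''\le CN^{3/2}\ee^{-nI-cN\delta^2}.
\]

Suppose next that $u'<u/N$, and let $t_0>0$ be a small constant. If $t\le t_0$, we use that $Q_{u/3}(x)\ge0$ by \eqref{eq:stab}. By \eqref{eq:small}, $\Lambda(u/3,1)\sim-9t/2$ as $t\to0$. So this event has probability at most $\ee^{-4k}$, while $nI\le3k$. If $t>t_0$, then $nu\le CN/\lambda$ by Lemma~\ref{lem:ends}. Here we use that $\min_ix_i>-u/N$, which has probability at most
\[
p_+^n\,\ee^{Cnu/N}\le\exp\bigl(-nI-(cN\delta-C)/\lambda\bigr).
\]
All three bounds are negligible.

\medskip
\emph{Step 2: truncation and change of measure.} Let $A:=N^{0.01}/\lambda$ and $y_0:=-uA/(1+A)$, so that $q(y_0)=-A$. Let $y_1:=-u(1+2\lambda\delta)$. Define $\mu^-$ as the restriction of the law of $X$ to $(y_0,\infty)$, and $\mu^+$ as $\mu^-$ plus an atom of mass $\PP[y_1<X\le y_0]$ at $y_0$. All coordinates of a point of $\cL$ exceed $y_1$, and both $\Gamma$ and $\cL$ are stable under increasing coordinates. Replacing $X_i$ by $\max(X_i,y_0)$, we obtain
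\begin{equation}\label{eq:sandwich}
(\mu^-)^{\otimes n}(\Gamma)\le P_{n,k}\le(\mu^+)^{\otimes n}(\Gamma\cap\cL)+o(\ee^{-nI}).
\end{equation}

From now on the sign $\pm$ is arbitrary but fixed. The measure $\ee^{\lambda q-\Lambda(u,\lambda)}\mu^\pm$ differs from $\nu$ only on $\{q\le-A\}$. By Lemma~\ref{lem:unif}(b),(e) and $\ee^{-\Lambda(u,\lambda)}\le1/p_+$, any fixed power of $1+\lambda|q|$ has integral $O(\omega\exp(-N^{0.01}/4))=o(1/n)$ against the total variation of the difference.

Let $\nu^\pm$ be the normalization of this measure, and let $X_1,\dots,X_n$ be independent with law $\nu^\pm$ under $\PP^\pm$. Put $\Sigma_j:=\sum_i\xi_j(X_i)$. In the notation of Section~\ref{sec:D},
\[
\Sigma_1=\lambda(Q-k),\qquad\Sigma_2=\lambda^2G,\qquad\Sigma_3=\lambda^3T,\qquad\Sigma_4=\lambda^4F .
\]
Uniformly in Borel sets $\mathcal A\subset\R^n$,
\begin{equation}\label{eq:tilt}
(\mu^\pm)^{\otimes n}(\mathcal A)=(1+o(1))\,\ee^{-nI}\,\E^\pm[\ee^{-\Sigma_1};\mathcal A].
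\end{equation}
The means and covariances of $\Sigma=(\Sigma_1,\dots,\Sigma_4)$ under $\PP^\pm$ differ by $o(1)$ from those under $\nu^{\otimes n}$. In particular $\E^\pm\Sigma=(0,0,N_3,N_4)+o(1)$, and the variances are $O(N)$. Moreover $\E^\pm|\xi_1|^3\le C\omega$, and Lemma~\ref{lem:unif}(c) holds for $\nu^\pm$. Since $|\xi_j|\le CN^{0.04}$ almost surely under $\nu^\pm$,
\begin{equation}\label{eq:mgf}
\log\E^\pm\ee^{\langle\theta,\Sigma-\E^\pm\Sigma\rangle}\le\frac{1+o(1)}2\Var^\pm\langle\theta,\Sigma\rangle
\qquad(\theta\in\R^4,\ |\theta|\le N^{-0.1}).
\end{equation}

Let $\cG$ be the event that $|\Sigma_j-\E^\pm\Sigma_j|\le N^{0.85}$ for all $j$. By \eqref{eq:mgf}, $\PP^\pm[\cG^c]\le\exp(-cN^{0.7})$. Concavity in $1/u$ gives $Q_{u'}\le Q+G(u/u'-1)$, so on $\cL$ we have $-\Sigma_1\le C_0\sqrt N+3\delta|\Sigma_2|$. Thus $\E^\pm[\ee^{-2\Sigma_1};\cL]\le\exp(CN^{0.6})$ by \eqref{eq:mgf}. By the Cauchy--Schwarz inequality, $\E^\pm[\ee^{-\Sigma_1};\cL\setminus\cG]\to0$.

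Put $W:=\Sigma_1+D$. By \eqref{eq:sandwich} and \eqref{eq:tilt}, the claim \eqref{eq:goal} follows once we show, for both signs, that
\begin{equation}\label{eq:goal2}
\sqrt{2\pi N}\;\E^\pm[\ee^{-W};\Gamma\cap\cG]\to\Delta_\infty^{-1/2}.
\end{equation}

\medskip
\emph{Step 3: the boundary of the cone is a parabola.} Put
\[
R:=\frac{\Sigma_2-\gamma\Sigma_1}{\sqrt{2N_3}},\qquad V:=\frac{\Sigma_3-N_3}{\sqrt N}.
\]
Then $\Var^\pm R=1-\Delta+o(1)$ and $\Cov^\pm(R,\Sigma_1)=o(1)$.

On $\cG$, Proposition~\ref{prop:airy} applies, because $A/T^{1/3}\le CN^{-0.3}$ and $\varrho=N^{0.01}|\Sigma_2|/\Sigma_3\le CN^{-0.14}$. Uniformly on $\cG$ we find that $\lambda\mathcal E=o(1)(1+\Sigma_2^2/N)$ and
\[
\lambda(\kappa-k)=\Sigma_1+\frac{\Sigma_2^2}{4\Sigma_3}+a\Sigma_3^{1/3}-\frac{\Sigma_4}{2\Sigma_3}
=W+\frac{\Sigma_2^2}{4N_3}+o(1)\Bigl(1+\frac{\Sigma_2^2}N+V^2\Bigr).
\]
On $\cG$ we also have $\Sigma_1^2/N\le2(W^2+D^2)/N=o(1)(1+|W|)$. This allows us to replace $\Sigma_2^2/(4N_3)$ by $R^2/2$. More precisely, there is a deterministic sequence $\eps_n\to0$ such that on $\cG$
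\begin{equation}\label{eq:parabola}
\bigl|\lambda(\kappa-k)-(W+R^2/2)\bigr|+\lambda\mathcal E\le\eps_n(1+|W|+R^2+V^2).
\end{equation}
So on $\cG$ the sign of $W+R^2/2$ decides membership in $\Gamma$, as soon as its modulus exceeds the right side of \eqref{eq:parabola}.

\medskip
\emph{Step 4: tightness.} We claim that for $y\in\R$ and $0\le i,j\le N^{0.36}$,
\begin{equation}\label{eq:cells}
\PP^\pm\bigl[W\in[y,y+1],\,|R|\ge i,\,|V|\ge j\bigr]\le\frac C{\sqrt N}\exp\Bigl(-\frac{i^2}2-c(i^2+j^2)\Bigr).
\end{equation}
Let $\alpha>0$ be a small constant and let $Y$ be one of the four variables $\pm iR\pm\alpha jV$. On the event in \eqref{eq:cells}, at least one of them is at least $i^2+\alpha j^2$. By \eqref{eq:mgf} and $\Delta\ge c$,
\[
\log\E^\pm\ee^Y\le\tfrac12(1-\Delta/2)\,i^2+\tfrac12\alpha j^2+o(1).
\]
Tilting $\PP^\pm$ by $\ee^Y$ keeps the coordinates independent and multiplies the law of each by a density between $1/2$ and $2$. So $\xi_1$ still has variance $\asymp\omega$ and third absolute moment $O(\omega)$. By the Berry--Esseen theorem, the tilted probability of $W\in[y,y+1]$ is at most $C/\sqrt N$. This proves \eqref{eq:cells}.

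On $\cG$ we have $|R|,|V|\le N^{0.36}$. On the part of $\Gamma\cap\cG$ where $\lfloor|R|\rfloor=i$ and $\lfloor|V|\rfloor=j$, Step~3 gives
\[
W\ge-(i+1)^2/2-o(1)(1+i^2+j^2).
\]
Summing \eqref{eq:cells} over unit intervals, we see that this part contributes at most $C\ee^{-c(i^2+j^2)}$ to the left side of \eqref{eq:goal2}. Likewise $\{W>M\}$ contributes at most $C\ee^{-M}$. Hence the measures
\[
\sqrt{2\pi N}\;\E^\pm\bigl[\ee^{-W};\,\Gamma\cap\cG,\ (W,R,V)\in\cdot\,\bigr]
\]
are bounded and tight.

\medskip
\emph{Step 5: a local limit theorem.} Let $U_n$ be a vector of the form $\sum_i\phi_n(X_i)$ with bounded covariance. Suppose that $(\Sigma_1/\sqrt N,U_n)$ converges in distribution to a centered Gaussian vector $(Z,U)$. We claim that, vaguely,
\begin{equation}\label{eq:llt}
\sqrt{2\pi N}\;\PP^\pm[(W,U_n)\in\cdot\,]\to\mathrm{Leb}\otimes\mathrm{Law}(U\mid Z=0).
\end{equation}
We use the Fourier argument for nonlattice local limit theorems (cf.\ Stone~\cite{Sto}). Let $\chi$ be continuous and integrable, with Fourier transform $\hat\chi$ supported in $[-M,M]$. For fixed $\theta$,
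\[
\sqrt{2\pi N}\,\E^\pm\bigl[\chi(W)\ee^{\ii\langle\theta,U_n\rangle}\bigr]
=\frac1{\sqrt{2\pi}}\int\hat\chi\Bigl(\frac y{\sqrt N}\Bigr)\ee^{\ii yD/\sqrt N}\,
\E^\pm\ee^{\ii y\Sigma_1/\sqrt N+\ii\langle\theta,U_n\rangle}\,\dd y .
\]
Apply the inequality $1-\cos(y+y')\ge\frac12(1-\cos y)-\frac12y'^2$ to the symmetrized summands, and use Lemma~\ref{lem:unif}(c) with $\alpha=1/M$. For $|s|\le M$ this gives
\[
\bigl|\E^\pm\ee^{\ii s\xi_1+\ii\langle\theta,\phi_n\rangle}\bigr|^2\le1-c_M\omega s^2+C_\theta/n .
\]
So the integrand is dominated by a Gaussian function of $y$. Since $D=o(\sqrt N)$, the right side converges to $\hat\chi(0)\,\E[\ee^{\ii\langle\theta,U\rangle}\mid Z=0]$. Now fix a strictly positive admissible $\chi_0$ and take $\chi(w)=\chi_0(w)\ee^{\ii\theta_0w}$ with $\theta_0\in\R$. By L\'evy's continuity theorem, the measures in \eqref{eq:llt} converge weakly after multiplication by $\chi_0(w)$. This proves \eqref{eq:llt}.

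By Lindeberg's theorem we may take $U_n=R$. Then $U$ has law $\mathcal N(0,1-\Delta_\infty)$ and is independent of $Z$. Restrict $(W,R)$ to a compact set. By \eqref{eq:parabola}, \eqref{eq:cells} and \eqref{eq:llt}, the events $\Gamma\cap\cG$ and $\{W+R^2/2>0\}$ then differ by a set of probability $o(N^{-1/2})$. In view of Step~4, the left side of \eqref{eq:goal2} converges to
\[
\E\int_{-U^2/2}^\infty\ee^{-w}\,\dd w=\E\,\ee^{U^2/2}=\Delta_\infty^{-1/2}.
\]
This completes the proof of Theorem~\ref{thm:A}. \qed

\subsection{Proof of Theorem~\ref{thm:B}}

\begin{proof}[Proof of part 1]
The power sums of $X^{(n)}/\sqrt n$ converge jointly in distribution to $(Z,1,0,0,\dots)$. By Newton's identities, $(j!\,e_j(X^{(n)}/\sqrt n))_{j\le k}$ converges to $(\He_j(Z))_{j\le k}$. The polynomials $\He_j$ with $j\le k$ are positive multiples of the derivatives of $\He_k$. They are therefore all positive at $Z$ exactly when $Z>z_k$, and almost surely none of them vanishes there.
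\end{proof}

\begin{proof}[Proof of part 2]
Write $j:=n-k$ and $\ell:=\ell_n=\log n+O(1)$, so that $j/\ell^2\to\tau$. Constants may now depend on $\tau$. Since $P_{n,n}=p_+^n$, we may assume $j\ge1$. Put $Y:=nhX$ and $Y_i:=nhX_i$. Uniformly for $|s|\le2\ell^4$ and $1\le\theta\le2\ell^4$,
\begin{equation}\label{eq:edge}
\begin{gathered}
\PP[Y>-s]=p_+\Bigl(1+\frac{s+o(1)}n\Bigr),\qquad
\E\bigl[(Y+s)^{-2};Y+s>\theta\bigr]\le\frac C{n\theta},\\
\E\bigl[(Y+s)^{-1};Y+s>\theta\bigr]=\frac{p_+}n\bigl(\ell-\log\theta+o(1)\bigr).
\end{gathered}
\end{equation}
Indeed, $Y+s$ has density $\frac{p_+}{nf(0)}f(\frac{y-s}{nh})$, and $f$ is bounded and Lipschitz near $0$.

\medskip
\emph{Step 1: the smallest coordinate.} We show that there is $M_0$ such that, for $M\ge M_0$,
\begin{equation}\label{eq:min}
\limsup_{n\to\infty}\ p_+^{-n}\ee^{-j/\ell}\,\PP\bigl[X^{(n)}\in\Gamma_k^n,\ \min_iY_i\le-j/\ell-M\bigr]\le C\ee^{-M/2}.
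\end{equation}
On this event Theorem~\ref{thm:D} provides $U>-\min_iY_i\ge j/\ell+M$ with
\[
\sum_i\frac U{U+Y_i}\le j':=j+C_0\sqrt j .
\]
Note that $j'/\ell=j/\ell+O(1)$.

If $U\ge\ell^4$, then at most $2j'$ of the $Y_i$ are at most $\ell^4$. By \eqref{eq:edge} and a union bound, this has probability at most $p_+^n\exp(C\ell^3-\ell^4/2)$, which is $o(p_+^n)$.

Otherwise let $m:=\lceil U\rceil$. Then $\min_iY_i>-m$ and $\sum_i(Y_i+m)^{-1}\le j'/(m-1)$. From \eqref{eq:edge} and $1-\ee^{-y}\ge y-y^2/2$ we get
\[
\E\bigl[\ee^{-\theta/(Y+m)};Y>-m\bigr]^n\le p_+^n\exp\bigl(m-\theta(\ell-\log\theta-C)\bigr).
\]
Put $r:=m-1-j'/\ell\ge M-C$, and choose $\theta:=1+2(m-1)/\ell\le C+2r/\ell$. Then $\theta(\ell-j'/(m-1))\ge2r$. Also $\theta(\log\theta+C)\le C+r/2$ for large $n$, because $r\le\ell^4$. By Chernoff's bound, a given value of $m$ therefore occurs with probability at most $Cp_+^n\exp(j/\ell-r/2)$. Summing over $m$ gives \eqref{eq:min}.

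\medskip
\emph{Step 2: the local limit.} Fix $M\ge0$, put $s:=j/\ell+M$, and condition on $\min_iY_i>-s$. This event has probability $(1+o(1))p_+^n\ee^s$. Let $\eta_{n,1}<\dots<\eta_{n,n}$ be the ordered values of $Y_i+s$, and put
\[
\Pi_n(z):=\prod_i\Bigl(1-\frac z{\eta_{n,i}}\Bigr),\qquad\alpha_n:=\ell-\sum_i\frac1{\eta_{n,i}} .
\]
Let $Z^{(n)}$ be the smallest zero of $z\mapsto\Pi_n^{(j)}(z+j/\ell)$. By \eqref{eq:roots}, $X^{(n)}\in\Gamma_k^n$ if and only if $Z^{(n)}>M$.

The points $\eta_{n,i}$ converge in distribution to the Poisson points $\eta_i$. By \eqref{eq:edge}, the sum of $1/\eta_{n,i}$ over the points beyond $\theta$ has mean $\ell-\log\theta+o(1)$ and variance at most $C/\theta$. The corresponding sum of squares has mean at most $C/\theta$. Hence $\alpha_n$ and $\sum_i\eta_{n,i}^{-2}$ converge, jointly with the points, to
\[
\alpha:=\lim_{m\to\infty}\Bigl(\log m-\sum_{i\le m}\eta_i^{-1}\Bigr)\qquad\text{and}\qquad\sum_i\eta_i^{-2}.
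\]
By Skorokhod's representation we may assume that the convergence is almost sure. Then
\[
\tilde\Pi_n(z):=\ee^{\ell z}\Pi_n(z)=\ee^{\alpha_nz}\prod_i\Bigl(1-\frac z{\eta_{n,i}}\Bigr)\ee^{z/\eta_{n,i}}\to\Phi(z)
\]
locally uniformly. Applying $|(1-z)\ee^z|\le\ee^{|z|^2/2}$ to all but finitely many factors, we get for each $\eps>0$ a bound $|\tilde\Pi_n(z)|\le C_\eps\ee^{\eps|z|^2}$, where $C_\eps$ is random but independent of $n$.

By Cauchy's formula on the circle of radius $j/\ell$, the function $\ee^{\ell z}\Pi_n^{(j)}(z+j/\ell)$ is a nonzero constant multiple of
\[
\frac{j!\,\ee^j}{2\pi j^j}\int_{-\pi}^\pi\tilde\Pi_n\Bigl(z+\frac j\ell(1-\ee^{\ii\theta})\Bigr)
\exp\bigl(j(\ee^{\ii\theta}-1-\ii\theta)\bigr)\,\dd\theta .
\]
The kernel, including the prefactor, has integral $1$. After the substitution $\theta=y/\sqrt j$ it is bounded by $C\ee^{-cy^2}$, and the argument of $\tilde\Pi_n$ is within $|y|\sqrt j/\ell$ of $z$. If $\tau>0$, the kernel tends to the standard Gaussian density and the argument to $z-\ii\sqrt\tau y$. If $\tau=0$, the argument tends to $z$. In both cases the expression converges locally uniformly to $\Phi_\tau(z)$, by dominated convergence.

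The limit is not identically zero, since by the mean value property the Gaussian average of $\Phi_\tau(z+\sqrt\tau y)$ over $y$ is $\Phi(z)$. Lemma~\ref{lem:barrier}, applied to $\Pi_n(-z)$ at $z=0$, gives
\[
Z^{(n)}\ge\frac j{\ell-\alpha_n}-\frac j\ell\to\tau\alpha .
\]
By Hurwitz's theorem, the zeros of $\Phi_\tau$ are real and bounded below, and $Z^{(n)}\to Z_\tau$. For the moment we put $Z_\tau:=\infty$ if $\Phi_\tau$ has no zeros.

\medskip
\emph{Step 3: conclusion.} Translating all the $\eta_i$ translates $\Phi$, up to a constant factor. Therefore $Z_\tau-\eta_1$ is a function of $(\eta_i-\eta_1)_i$, and so it is independent of the exponential variable $\eta_1$. In particular $\PP[Z_\tau=M]=0$, and Step~2 gives
\[
p_+^{-n}\ee^{-j/\ell}\,\PP\bigl[X^{(n)}\in\Gamma_k^n,\ \min_iY_i>-j/\ell-M\bigr]
\to\ee^M\PP[Z_\tau>M]=\E\min\bigl(\ee^M,\ee^{Z_\tau-\eta_1}\bigr).
\]
By \eqref{eq:min}, this limit is at most $\ee^{M_0}+C$ for every $M$. Hence $\Psi(\tau)<\infty$, and $Z_\tau$ is almost surely finite. Letting $M\to\infty$ and using \eqref{eq:min} once more proves the theorem.
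\end{proof}

\subsection{Proof of Theorem~\ref{thm:C}}

We keep the notation of Section~\ref{sec:A}, so all constants, and $t$ itself, refer to $k/n$. Now $N\asymp n$ and $\lambda\asymp1$. We have shown that $P_{n,k}\sim(\mu^-)^{\otimes n}(\Gamma\cap\cG)$. So the conditional law of $X^{(n)}$ is within $o(1)$, in total variation, of the probability measure $\PP^*$ proportional to $\ee^{-W}\mathbf 1_{\Gamma\cap\cG}\,\PP^-$. By Step~4, $(W,R,V)$ is tight under $\PP^*$. Together with \eqref{eq:goal2}, this shows that events of $\PP^-$-probability $o(n^{-1/2})$ have $\PP^*$-probability $o(1)$.

Put $H_n:=n^{-1/2}\sum_i(\varphi(X_i)-\E_\nu\varphi)$. By Lyapunov's theorem we may apply \eqref{eq:llt} with $U_n=(R,H_n)$. Given $Z=0$, the limit is a centered Gaussian vector $(U,H)$ with
\begin{gather*}
\Var U=1-\Delta,\qquad\Var H=\Var_\nu\varphi-\frac{\Cov_\nu(\varphi,q)^2}v,\\
\Cov(U,H)^2=\frac\lambda{2b_3}\Cov_\nu\Bigl(\varphi,g-\frac{b_3}vq\Bigr)^2,
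\end{gather*}
where the right sides are evaluated at $\lim k/n$. As at the end of Step~5, it follows that under $\PP^*$ the variable $W+R^2/2$ converges to a standard exponential variable, and that $(R,H_n)$ converges to the law of $(U,H)$ reweighted by $\sqrt\Delta\,\ee^{U^2/2}$. This law is again centered Gaussian. The reweighting divides the variance of $U$ by $\Delta$ and so adds $\Cov(U,H)^2/\Delta$ to the variance of $H$. Hence the limit law of $H_n$ is the normal distribution in the theorem.

It remains to express the Maclaurin ratio through $H_n$. Under $\PP^*$, the quantity $G/\sqrt n$ is tight, and $k-Q=(D-W)/\lambda$ is of order $n^{1/3}$. By \eqref{eq:parabola} and the exponential limit above, $Q+G^2/T\le k\le\kappa-\mathcal E$ with probability tending to $1$. So \eqref{eq:ek} and Stirling's formula give, with probability tending to $1$,
\[
\log S_k=\log(ut)+\frac{1-t}t\log(1-t)+\frac1{tn}\sum_i\log\Bigl(1+\frac{X_i}u\Bigr)+O\Bigl(\frac{\log n}n\Bigr).
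\]
Let $\bar X:=n^{-1}\sum_iX_i$. Outside an event of $\PP^-$-probability $o(n^{-1/2})$ we have $\max_i|X_i|\le\log^2n$ and $|\bar X-\mu|\le n^{-0.4}$. Comparing sampling with and without replacement then gives $S_l^l=\bar X^l+O(n^{-1}\log^{2l}n)$, and so
\[
\log S_l=\log\mu+\frac{\bar X-\mu}\mu+O(n^{-0.8}).
\]
Subtracting, we find that $\sqrt n\,(\log(S_k/S_l)-m(k/n))-H_n\to0$ in $\PP^*$-probability. The theorem follows. \qed

\subsection{Proof of the corollary}

Whenever Theorem~\ref{thm:A} applies, it gives $\log P_{n,k}=-nI(k/n)+O(N^{1/3})$. Parts~1 and~2 of Corollary~\ref{cor} now follow from Lemmas~\ref{lem:exist} and~\ref{lem:ends}.

In part~3 we may assume that $j/\log^2n$ has a limit in $[0,\infty]$. If the limit is infinite, Lemma~\ref{lem:ends} gives $n(\log(1/p_+)-I)\sim N/\lambda\sim j/\log(n/j)$, which dominates $N^{1/3}$. If it is finite, Theorem~\ref{thm:B} gives $\log(P_{n,k}/p_+^n)=j/\ell_n+O(1)$, and $\ell_n\sim\log(n/j)$.

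Finally, if $(n-k)/\log n\to r\in[0,\infty)$, then $P_{n,k}/p_+^n\to\ee^r$ by Theorem~\ref{thm:B}. Since $P_{n,k}$ is monotone in $k$, this proves part~4. \qed

\end{document}
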